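# Sharp Large-Sample Bounds on the Cost Saved by Progressive Withdrawals in Reliability Acceptance Sampling Plans with Weibull Frailty Competing Risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Das, Roy and Pradhan designed reliability acceptance sampling plans under progressive Type-I interval censoring for Weibull competing risks with a common shape and a shared gamma frailty. They use equispaced inspections with a common withdrawal proportion, and they prove that withdrawals increase the asymptotic variance. We determine how far the cost of these plans can be lowered when inspection times and withdrawal proportions are free. We treat regular parametric frailty families in the large-sample limit, where sample and failure costs dominate.

Let $e^{-a}\le 1/2$ be the failure probability at the mission time, and let $e^{-b}$ be the cost of a surviving unit relative to a failed one. The best plan of the restricted kind is more expensive than the best plan by a factor of order $(1+\min\{b,(a-b)_+\})^2$. As $b\to\infty$ with $a\ge b$, the least normalized cost is asymptotic to $(2a/b-1)^2$ for every such family, and two withdrawals suffice to attain it. As $a\to\infty$, the largest factor saved over plans without withdrawals is asymptotic to $(\sqrt2-1)^4a^2$ for independent risks, and to four times this for a gamma frailty with unknown positive variance. A gap of order at least $a^2$ in sample and failure costs also occurs with exact producer's and consumer's risks, when the withdrawal time may depend on the data.

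**Keywords:** c-optimal design, competing risks, frailty, progressive interval censoring, reliability acceptance sampling plan.

## 1. Introduction

A lot of highly reliable products is usually accepted or rejected on the basis of a life test. Few units fail before the mission time, so the test runs longer and a lifetime model carries the result back to that time. A failed unit is lost and may need an expensive diagnosis, whereas a survivor can often be used again. It may therefore pay to take survivors off the test early. Progressive Type-I interval censoring (PIC-I) schemes allow such withdrawals at scheduled inspections (Aggarwala, 2001).

Much work has gone into the design of these schemes. Lin et al. (2011) used simulated annealing to choose Weibull inspection times, and to choose withdrawals for a given expected proportion of failures. Huang and Wu (2008) and Wu and Huang (2014) studied cost-based designs for exponential lifetimes. Das et al. (2024) developed reliability acceptance sampling plans (RASPs) for dependent Weibull competing risks. They restrict attention to equispaced inspections with a common withdrawal proportion $p$. Their Theorem 3 shows that the c-optimality criterion increases with $p$, and their budget-constrained algorithm takes $p$ as given. Related cost models appear in Pradhan and Das (2025), with a salvage value for survivors, and in Das et al. (2026).

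Whether one should withdraw units by design has been studied more closely under progressive Type-II censoring. Ng et al. (2004) and Balakrishnan et al. (2008) computed optimal schemes. Hofmann et al. (2005) showed numerically that such schemes can improve considerably on right censoring under a determinant criterion. Cramer and Ensenbach (2011) and Dahmen et al. (2012) studied the optimality of one-step schemes. The idea that one large withdrawal spreads Weibull failures over the logarithmic time scale, and so sharpens the estimate of the shape, belongs to this line of work. To our knowledge, none of these articles determines the least cost over all PIC-I schemes, or the largest saving that withdrawals can give.

In this article, we answer both questions for the model, design criterion and cost function of Das et al. (2024), in the large-sample limit. We use the hazard form of the Fisher information (Efron and Johnstone, 1990) and the duality for c-optimal designs (Elfving, 1952). Our construction imitates the two-point design for extrapolating a line (Hoel and Levine, 1964).

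There are three contributions. First, we find the order of the possible improvement for every ratio of the two unit costs and every reliability of at least one half. The improvement is unbounded, and equispaced schemes with a common withdrawal proportion obtain only a bounded part of it. Second, we find sharp constants at high reliability. Unknown frailty parameters can multiply the cost of a test without withdrawals, but they leave the leading term of the least cost unchanged. Third, we prove an unbounded improvement for exact risks and arbitrary decision rules, using one data-driven withdrawal.

Section 2 sets up the framework. Section 3 gives the general bounds, and Section 4 specializes them to the two models of Das et al. (2024). Exact risks are treated in Section 5. Section 6 contains two examples and Section 7 concludes. The proofs are in the appendices.

## 2. General Framework

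We describe the model in §2.1 and reduce the total cost to a single index in §2.2.

### 2.1 Model and Regularity Conditions

A unit has $J$ failure modes and a positive frailty $Z$ with mean 1. Given $Z$, the potential failure times are independent, with cumulative hazards $Z(t/\eta_j)^\gamma$. Put
$$\Delta(t)=\sum_{j=1}^J(t/\eta_j)^\gamma=(t/\eta)^\gamma,\qquad H(x)=-\log E[e^{-xZ}],\qquad F(x)=1-e^{-H(x)}.$$
The lifetime $T$ then satisfies
$$P(T\le t)=F(\Delta(t)).\tag{1}$$
The cause of failure is independent of $T$ and equals $j$ with probability $\chi_j=(\eta/\eta_j)^\gamma$. Both $H$ and $F$ are increasing and concave, with slope 1 at the origin.

The law of $Z$ depends on a parameter $\nu\in\mathbb R^k$, where $k\ge0$. All of $\eta_1,\dots,\eta_J,\gamma,\nu$ are estimated from the test, and designs are evaluated at a planning value. Define
$$u(x)=1+\frac{xH''(x)}{H'(x)},\qquad \psi(x)=1+u(x)\log x,\qquad r_j(x)=\frac{\partial\log H'(x)}{\partial\nu_j},$$
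and let $\mathcal G$ be the linear span of $\psi,u,r_1,\dots,r_k$.

***Regularity Conditions***

I. $H$ is infinitely differentiable in $(x,\nu)$ for $x\ge0$ and $\nu$ near the planning value.

II. $xH'(x)$ is nondecreasing in $x$.

III. The cumulants of $Z$ of orders $2,\dots,k+1$ have a nonsingular Jacobian with respect to $\nu$, and $\int r_j^2\,dF<\infty$ for each $j$.

The conditions hold for the independent model, where $k=0$ and $H(x)=x$. They hold for the gamma frailty with variance $\nu>0$, where $k=1$ and $H(x)=\nu^{-1}\log(1+\nu x)$. They also hold for the family $H'(x)=(1+\nu_1x/\nu_2)^{-\nu_2}$, with $\nu_1>0$ and $0<\nu_2<1$, of Hougaard (1986), where $k=2$.

### 2.2 Fisher Information and Cost Index

A PIC-I scheme $\zeta$ inspects $n$ units at times $L_1<\dots<L_M$. For $i<M$, it withdraws a proportion $p_i\in[0,1)$ of the survivors at $L_i$. Put $x_0=0$, $x_i=\Delta(L_i)$ and $w_i=\prod_{l<i}(1-p_l)$. Let $w(x)=w_i$ on $(x_{i-1},x_i]$, and $w(x)=0$ for $x>x_M$. The number $D$ of recorded failures satisfies
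$$E[D]=nm,\qquad m=\int w\,dF.$$
As in Das et al. (2024), these formulas neglect rounding, which is immaterial for a fixed scheme as $n\to\infty$. We admit every scheme with a nonsingular Fisher information matrix.

Let $t_0$ be the mission time, and let $\pi_0=1-\varepsilon$ be the reliability at $t_0$ under the planning value. We assume throughout that $\varepsilon\le1/2$. The design criterion $\phi(\zeta)$ is the standardized asymptotic variance of the maximum likelihood estimator of this reliability. With $\xi=\Delta(t_0)$, define for $g\in\mathcal G$
$$c(g)=\frac1{H(\xi)}\int_0^\xi g\,dH,\qquad I_\zeta(g)=\sum_{i=1}^M w_i\,\frac{\big(\int_{x_{i-1}}^{x_i}g\,dH\big)^2}{\int_{x_{i-1}}^{x_i}e^H\,dH}.$$

**Lemma 1.** *We have $\phi(\zeta)=(\pi_0\log\pi_0)^2\,V(\zeta)$, where $V(\zeta)=\sup_{g\ne0}c(g)^2/I_\zeta(g)$. Moreover,*
$$I_\zeta(g)\le\int g^2w\,dF.\tag{2}$$
*Inserting inspections without withdrawals does not decrease $I_\zeta(g)$, and equality in (2) is approached as the mesh tends to zero.*

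*Proof.* See Appendix A.

Let $\alpha$ and $\beta$ be the producer's and consumer's risks, with $\alpha+\beta<1$. The rejectable lot has scales $\eta_j/d$ and reliability $\pi_1$. Das et al. (2024) use the sample size and total cost
$$n=\Big[\frac{S_0z_\alpha+S_1z_\beta}{\pi_0-\pi_1}\Big]^2,\qquad TC=nC_S+C_DE[D]+\text{operating and inspection costs}.\tag{3}$$
Here $S_0^2$ and $S_1^2$ are the values of $\phi$ for the two lots, and $z_\alpha,z_\beta$ are upper normal quantiles.

Fix the scheme and let $d\downarrow1$. Then $S_1\to S_0$ and $n\to\infty$, while the operating and inspection costs stay bounded. Hence
$$TC\sim(C_S+C_D)\Big[\frac{(z_\alpha+z_\beta)\,\pi_0\log\pi_0}{\pi_0-\pi_1}\Big]^2K(\zeta),$$
where
$$K(\zeta)=\{\kappa+(1-\kappa)m\}\,V(\zeta),\qquad \kappa=\frac{C_S}{C_S+C_D}\in(0,1].\tag{4}$$
We call $K$ the *cost index*. The ratio of the total costs of two schemes converges to the ratio of their indices. All limits in Sections 3 and 4 are taken after this one.

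The number $\kappa$ is the cost of a survivor relative to a failed unit. For example, $\kappa=0.01$ if a survivor keeps 99% of its price and a failed unit keeps none. We write
$$a=\log(1/\varepsilon),\qquad b=\log(1/\kappa).$$

## 3. Optimal PIC-I Schemes

We compare the infimum of $K(\zeta)$ over three classes:

- $K^*$ is the infimum over all schemes.
- $K^{\rm eq}$ is the infimum over the schemes of Das et al. (2024), with $L_i=ih$, $p_i=p$ and arbitrary $(M,h,p)$.
- $K^0$ is the infimum over schemes without intermediate withdrawals.

Conditions I–III are assumed in this section and the next. The symbol $A$, and the constants in $O(\cdot)$ and $\asymp$, depend only on the frailty family and the planning values of $\nu$ and $\gamma$. The value of $A$ may change from line to line.

### 3.1 Schemes without Withdrawals

For $0<\tau\le\infty$, put
$$\|g\|_\tau^2=\frac1{F(\tau)}\int_0^\tau g^2\,dF.$$
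Let $\sigma(\tau)$ be the distance in this norm from $\psi$ to the span of $u,r_1,\dots,r_k$. Let $\sigma_*=\sup_\tau\sigma(\tau)$.

**Lemma 2.** *Each $\|\cdot\|_\tau$ is a norm on $\mathcal G$. The function $\sigma$ is bounded away from $0$ and $\infty$, and $\sigma(\tau)\to1/(k+1)$ as $\tau\to0$. Uniformly in $\varepsilon\le1/2$ and $\tau\ge\xi$,*
$$\sup_{g\ne0}\frac{|c(g)|}{\|g\|_\tau}=\frac{\log\{F(\tau)/\varepsilon\}}{\sigma(\tau)}+O(1).\tag{5}$$

**Lemma 3.** *We have $K^*\le K^{\rm eq}\le K^0\le K^*/\kappa$, and*
$$K^0=\inf_{0<\tau\le\infty}\Big\{1-\kappa+\frac{\kappa}{F(\tau)}\Big\}\sup_{g\ne0}\frac{c(g)^2}{\|g\|_\tau^2}.\tag{6}$$

*Proof.* Both lemmas are proved in Appendix B.

The numerical study of Das et al. (2024) has $\kappa=0.8$. By Lemma 3, no scheme can then improve on their class by more than a factor 1.25 in the index. The situation changes when failures are expensive.

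### 3.2 Schemes with Arbitrary Withdrawals

**Theorem 1.** *Uniformly in $0<\varepsilon\le1/2$ and $0<\kappa\le1$,*

*(I)* $\;K^{\rm eq}\asymp K^0\asymp\{1+(a-b)_+\}^2$;

*(II)* $\;K^*\asymp\Big\{1+\dfrac{(a-b)_+}{1+b}\Big\}^2$.

*Consequently,*
$$K^{\rm eq}/K^*\asymp\big(1+\min\{b,(a-b)_+\}\big)^2 .$$

*Proof.* See Appendix C.

Thus a large improvement is possible exactly when $\varepsilon\ll\kappa\ll1$. In that range, the least cost is attained asymptotically by the following scheme. It is well defined for all sufficiently small $\kappa$.

**Algorithm 1.** *An asymptotically optimal scheme $\zeta^*$ for $\varepsilon\le\kappa$.*

1. Set $M=k+2$ and $\ell=1-b/a+b^{-1/2}$.
2. Set $x_1=\kappa b$, $x_2=b^{-2}$, and $x_{2+j}=j/b$ for $j=1,\dots,k$.
3. Inspect at the times $L_i=\eta x_i^{1/\gamma}$.
4. At $L_1$, withdraw the proportion $p_1=1-\ell\kappa b^3$.
5. If $k\ge1$, withdraw the proportion $p_2=1-1/(\ell b^2)$ at $L_2$. Make no other intermediate withdrawal.
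6. Compute $n$ from (3).

The first two intervals give two groups of failures that lie far apart on the logarithmic time scale. The remaining intervals estimate $\nu$ from a vanishing share of the failures. Das et al. (2024) require at least as many inspections as parameters. By Lemma 1, inspections can be added to meet this requirement without increasing $K$.

**Theorem 2.**

*(I) As $\kappa\to0$, uniformly in $\varepsilon\le\kappa$,*
$$K^*\sim K(\zeta^*)\sim\Big(\frac{2a}{b}-1\Big)^2 .$$

*(II) If $\varepsilon\to0$ and $b/a\to\rho\in(0,1)$, then*
$$\frac{K^0}{a^2}\longrightarrow\min\Big\{(k+1)(1-\rho),\ \frac1{\sigma_*}\Big\}^2 .$$

*Proof.* See Appendix D.

The lower bounds use the information only through (2). They therefore remain valid under continuous monitoring.

## 4. Independent and Gamma Frailty Models

We now ask how much withdrawals can save at a given reliability, whatever the unit costs. Put
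$$G(\varepsilon)=\sup_{0<\kappa\le1}K^0/K^*.$$

**Theorem 3.** *For every family satisfying Conditions I–III,*
$$\limsup_{\varepsilon\to0}\frac{G(\varepsilon)}{\log^2(1/\varepsilon)}\le(k+1)^2(\sqrt2-1)^4 .$$
*In the following two cases, the bound is attained along $\kappa=\varepsilon^{2-\sqrt2}$.*

*(I) For the independent model, $G(\varepsilon)\sim(\sqrt2-1)^4\log^2(1/\varepsilon)$.*

*(II) For the gamma frailty model with unknown variance and any planning value $\nu>0$,*
$$G(\varepsilon)\sim4(\sqrt2-1)^4\log^2(1/\varepsilon).$$

*Proof.* See Appendix E.

The proof shows that $(k+1)\sigma_*<2$ in both models. Suppose that $\kappa=\varepsilon^\rho$ with $1/2\le\rho<1$. By Theorem 2, estimating the frailty variance asymptotically multiplies $K^0$ by four, while it has no effect on the limit of $K^*$. In this range, suitable withdrawals remove the whole leading-order price of modeling the dependence.

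## 5. Sampling Plans with Exact Risks

The cost index rests on a normal approximation. We now show that the improvement does not depend on that approximation.

Fix $\delta>1$, $\rho\in(0,1)$, $0<\gamma_-<\gamma_+$ and $\bar\nu<\infty$, and let $\kappa=\varepsilon^\rho$. Consider all lots of the form (1) with $\gamma\in[\gamma_-,\gamma_+]$ and an arbitrary frailty law of variance at most $\bar\nu$. A plan is *valid* if it meets both of the following requirements:

- It accepts with probability at least $1-\alpha$ whenever $P(T\le t_0)\le\varepsilon$.
- It accepts with probability at most $\beta$ whenever $P(T\le t_0)\ge\delta\varepsilon$.

Its sample and failure cost, in units of $C_S+C_D$, is
$$U=\kappa n+(1-\kappa)E[D].$$

The next plan has pre-fixed inspection times. Unlike the schemes above, it chooses its withdrawal time and its stopping time from the data. It has two constants, a step $h>0$ and an integer $N$.

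**Algorithm 2.** *A plan with one data-driven withdrawal.*

1. Set $n=\lceil1/\kappa\rceil$, $n'=\lceil\sqrt n\,\rceil$ and $Q=\log\{N/(n\varepsilon\sqrt\delta)\}/\log(n/n')$.
2. Put $n$ units on test. Inspect at $L_i=t_0e^{(i-1)h}$ for $i\le M=1+\lceil a/(\gamma_-h)\rceil$.
3. Let $t_1$ be the first inspection by which at least $N$ units have failed. Reject if $t_1=t_0$ or if fewer than $n'$ units survive. Otherwise withdraw all but $n'$ survivors.
4. Let $t_2$ be the first inspection by which at least $N$ retained units have failed. Stop, and accept if and only if $\log(t_1/t_0)>Q\log(t_2/t_1)$.
5. If no decision has been reached at $L_M$, accept.

**Theorem 4.** *The following hold for all sufficiently small $\varepsilon$, with positive constants that do not depend on $\varepsilon$.*

*(I) For suitable $h$ and $N$, Algorithm 2 is valid, and $U\le A_1$ for every lot with $P(T\le t_0)\le\varepsilon$.*

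*(II) Fix $\gamma\in(\gamma_-,\gamma_+]$ and a frailty law of variance at most $\bar\nu$ that satisfies Condition II. Consider a valid plan that starts a fixed number of units together and withdraws none before it stops. It may use continuous monitoring and any stopping and decision rules. At the corresponding lot with $P(T\le t_0)=\varepsilon$,*
$$U\ge\log^2(1/\varepsilon)/A_2 .$$
*This remains true if validity is required only for the given frailty law.*

*Proof.* See Appendix F.

Algorithm 2 uses $O(\log(1/\varepsilon))$ inspections. The improvement therefore stays unbounded if each inspection costs as much as a failed unit. The duration of the test is not charged in $U$.

## 6. Numerical Illustration

Consider the independent model, where $u=1$, $\psi=1+\log x$ and $c(\psi)=\log\xi$. Put $f=F(\tau)$, and let $\bar\psi$ be the mean of $\psi$ under $F$ conditioned on $(0,\tau]$. The supremum in (6) equals $1+(\bar\psi-\log\xi)^2/\sigma(\tau)^2$.

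Under this conditional law, $\log F$ has mean $\log f-1$ and variance 1. Since $x\ge F(x)$, we get $\bar\psi\ge\log f$. Also, $\log x$ is a Lipschitz function of $\log F$ with constant $1/(1-f)$, so $\sigma(\tau)\le1/(1-f)$. Appendix E gives $\sigma(\tau)^2\le\pi^2/6$. Hence
$$K^0\ge\inf_{0<f\le1}\Big(1-\kappa+\frac\kappa f\Big)\Big[1+\max\Big\{(1-f)^2,\frac6{\pi^2}\Big\}\log_+^2\frac f\xi\Big].\tag{7}$$

Table 1 compares numerical values of (7) with the indices of two simple schemes. Each scheme has two inspections and one withdrawal, and $\varepsilon\approx\xi$.

**Table 1.** Two-inspection schemes compared with all schemes without withdrawals.

| $\xi$ | $\kappa$ | $(x_1,x_2)$ | $p_1$ | $K(\zeta)$ | Bound (7) on $K^0$ | Ratio |
|---|---|---|---|---|---|---|
| $10^{-4}$ | $10^{-2}$ | $(0.03,\,2)$ | 0.97 | 18.1 | 38.3 | 2.1 |
| $10^{-6}$ | $10^{-3}$ | $(0.004,\,2)$ | 0.997 | 17.5 | 86.1 | 4.9 |

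## 7. Conclusion

Withdrawals lower the information per unit on test, but they can raise the information per unit of cost without bound. For common-shape Weibull risks with a regular frailty, we found the exact order of the large-sample improvement over equispaced schemes with a common withdrawal proportion. We also found the sharp constants for the least cost and, in the two models of Das et al. (2024), for the largest saving over schemes without withdrawals.

The saving needs expensive failures and a small failure probability. It is obtained by following a few units for a long time, so it relies on the lifetime model over a wide range. We have not found the sharp constant for $K^{\rm eq}$. Unequal shapes, and operating costs comparable to the unit costs, are also left open.

## Appendix A. Proof of Lemma 1

Near the planning value, the cumulative hazard on the $x$ scale is $H(e^{\theta_1}x^{1+\theta_2};\nu)$. Together with the $\chi_j$, the variables $(\theta_1,\theta_2,\nu)$ form a smooth reparametrization. The derivatives with respect to $\theta_1$, $\theta_2$ and $\nu_j$ are
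$$xH'(x)=\int_0^xu\,dH,\qquad xH'(x)\log x=\int_0^x\psi\,dH,\qquad \int_0^xr_j\,dH.\tag{A.1}$$
Thus a direction in these variables corresponds to a function $g\in\mathcal G$. The derivative of the reliability in that direction is $(\pi_0\log\pi_0)\,c(g)$.

Put $H_i=H(x_i)-H(x_{i-1})$. The conditional failure probabilities in the $i$th interval are $q_i=1-e^{-H_i}$ and $q_{ij}=\chi_jq_i$. Let a dot denote a directional derivative. By Theorem 1 of Das et al. (2024), the information per unit in that direction is
$$\sum_iw_ie^{-H(x_{i-1})}\Big\{\sum_j\frac{\dot q_{ij}^2}{q_{ij}}+\frac{\dot q_i^2}{1-q_i}\Big\}.$$
Since $\sum_j\dot\chi_j=0$, the expression in braces equals
$$\frac{\dot q_i^2}{q_i(1-q_i)}+q_i\sum_j\frac{\dot\chi_j^2}{\chi_j}.$$
The information is therefore block diagonal, and the $\chi_j$ do not affect $\phi$.

Now $\dot q_i=(1-q_i)\int_{x_{i-1}}^{x_i}g\,dH$ and $\int_{x_{i-1}}^{x_i}e^HdH=e^{H(x_{i-1})}(e^{H_i}-1)$. So the remaining block is $I_\zeta$. The formula for $\phi$ follows from the identity $c^TI^{-1}c=\sup_v(c^Tv)^2/(v^TIv)$.

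Since $dF=e^{-H}dH$, the Cauchy–Schwarz inequality gives $(\int g\,dH)^2\le\int g^2dF\int e^HdH$ on each interval. This proves (2). The inequality $(y+y')^2/(z+z')\le y^2/z+y'^2/z'$ shows that splitting an interval does not decrease $I_\zeta$.

Finally, let $\bar g_i$ be the average of $g$ over the $i$th interval with respect to $dH$. Then
$$I_\zeta(g)=\sum_i\iota_i\,\bar g_i^2,\qquad \iota_i=w_i\{F(x_i)-F(x_{i-1})\}\Big\{\frac{H_i}{2\sinh(H_i/2)}\Big\}^2.\tag{A.2}$$
As the mesh tends to zero, the last factor tends to 1 and the averages converge pointwise to $g$. Fatou's lemma and (2) give the stated limit. ∎

## Appendix B. Proofs of Lemmas 2 and 3

We first record three consequences of the regularity conditions.

(a) Concavity of $H$ and Condition II give $0\le u\le1$. Condition II also gives $1-F(x)\le x^{-H'(1)}$ for $x\ge1$. The function
$$B(x)=\log\{x/F(x)\}$$
is nonnegative and nondecreasing, by concavity of $F$. The preceding tail bound shows that it has an exponential tail under $F$.

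(b) The Taylor coefficients of $H'$ at 0 are nonzero multiples of the cumulants of $Z$, and $H'(0)=1$ for every $\nu$. By Condition III, after a linear change of $\nu$ we may assume that $r_j(x)=x^j+O(x^{j+1})$ as $x\to0$.

(c) Put $\omega=\xi H'(\xi)/H(\xi)$. By (A.1),
$$c(u)=\omega,\qquad c(\psi)=\omega\log\xi.\tag{B.1}$$
For $\varepsilon\le1/2$, the number $\omega$ is bounded away from zero. Moreover $\omega=1+O(\varepsilon)$ and $\log\xi=-a+O(\varepsilon)$.

**Proof of Lemma 2.** Consider the functions
$$e_*=\psi-u\log F(\tau),\qquad e_0=u,\qquad e_j=r_j/F(\tau)^j\quad(1\le j\le k),$$
which span $\mathcal G$. Substitute $x=\tau v$ and let $\tau\to0$. The conditional density of $v$ tends uniformly to 1 on $(0,1)$. The functions converge to $1+\log v,\,1,\,v,\dots,v^k$, and they are dominated by $A(1+|\log v|)$. Their Gram matrix for $\|\cdot\|_\tau$ therefore has a positive definite limit.

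It follows that the functions are linearly independent on every interval $(0,\tau)$. The Gram matrix is thus continuous and positive definite on the compact set $0\le\tau\le\infty$. Hence $\sigma$ is bounded away from $0$ and $\infty$. Also, the coordinates of any $g$ in this basis are $O(\|g\|_\tau)$, uniformly in $\tau$.

The limit of $\sigma$ at 0 is the distance in $L^2(0,1)$ from $\log v$ to the polynomials of degree at most $k$. The shifted Legendre polynomial of degree $j\ge1$ has squared norm $1/(2j+1)$. Its inner product with $\log v$ is $(-1)^{j+1}/\{j(j+1)\}$. The squared distance is therefore
$$\sum_{j>k}\frac{2j+1}{j^2(j+1)^2}=\frac1{(k+1)^2}.$$

For $\tau\ge\xi$, facts (b) and (c) give $c(e_j)=O(1)$ for $0\le j\le k$, and
$$c(e_*)=-\log\{F(\tau)/\varepsilon\}+O(1).$$
On the unit ball of $\|\cdot\|_\tau$, the largest value of the $e_*$-coordinate is $1/\sigma(\tau)$. This proves (5). ∎

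**Proof of Lemma 3.** A scheme without withdrawals that ends at $x_M=\tau$ has $m=F(\tau)$. By (2), its index is at least the expression in (6). By Lemma 1, equispaced schemes with $p=0$, the same end point and $M\to\infty$ approach that expression. The value $\tau=\infty$ is included by continuity. This proves (6) and $K^{\rm eq}\le K^0$. The inequality $K^*\le K^{\rm eq}$ is immediate.

Given any $\zeta$, let $\zeta^0$ have the same inspections and no withdrawals. Then
$$K(\zeta^0)\le V(\zeta^0)\le V(\zeta)\le K(\zeta)/\kappa.$$
Hence $K^0\le K^*/\kappa$. ∎

## Appendix C. Proof of Theorem 1

We need one lemma for the lower bounds and one for the construction.

**Lemma 4.** *Every scheme $\zeta$ has the following properties.*

*(i) $K(\zeta)\ge\omega^2\max(1,\kappa/m)$.*

*(ii) If $b\le a$, then $\sqrt{K(\zeta)}\ge(a-b/2-A)/(b/2+A)$.*

*(iii) If $L_i=ih$ and $p_i=p$, then $\sqrt{K(\zeta)}\ge\{1+(a-b)_+\}/A$.*

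*Proof.* Let $\mu$ be the probability measure $w\,dF/m$, with $L^2$ norm $\|\cdot\|_\mu$. We have $\kappa+(1-\kappa)m\ge\max(\kappa,m)$. So (2) and (4) give, for every nonzero $g\in\mathcal G$,
$$\sqrt{K(\zeta)}\ge\max\big(1,\sqrt{\kappa/m}\big)\,\frac{|c(g)|}{\|g\|_\mu}.\tag{C.1}$$
The choice $g=u$ proves (i).

For real $s$, let $g_s=\psi+su=1+u(\log x+s)$. Then $|g_s|\le1+|\log F+s|+B$. Since $w$ is nonincreasing and $B^2$ is nondecreasing, Chebyshev's integral inequality gives $\|B\|_\mu^2\le\int B^2dF<\infty$. Therefore
$$\|g_s\|_\mu\le\|\log F+s\|_\mu+A,\qquad |c(g_s)|=\omega\,|\log\xi+s|.\tag{C.2}$$

For (ii), take $s=b/2$. We have
$$|\log F+b/2|\le b/2+\log_+(\kappa/F),\qquad \int\log_+^2(\kappa/F)\,dF=2\kappa.$$
As $w\le1$, it follows that
$$\|g_s\|_\mu\le b/2+A+\sqrt{2\kappa/m}\le(b/2+A+\sqrt2)\max\big(1,\sqrt{\kappa/m}\big).$$
By (c), $|c(g_s)|\ge a-b/2-A$. Now apply (C.1).

For (iii), we show that the recorded failures are concentrated on the logarithmic scale. Let $i$ maximize $w_iF(x_i)^2$. If $i\ge2$, comparison with $i-1$ and concavity of $F$ give
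$$1-p\ge\frac{F(x_{i-1})^2}{F(x_i)^2}\ge\Big(\frac{x_{i-1}}{x_i}\Big)^2=\Big(1-\frac1i\Big)^{2\gamma}.$$
Hence $w_i=(1-p)^{i-1}\ge e^{-2\gamma}$, and this also holds for $i=1$. Since $m\ge w_iF(x_i)$, for every $x$ we obtain
$$w(x)F(x)^2\le w_iF(x_i)^2\le m^2/w_i\le e^{2\gamma}m^2.$$
The substitution $v=F/m$ now gives
$$\|\log(F/m)\|_\mu^2\le\int_0^\infty\min(1,e^{2\gamma}v^{-2})\log^2v\,dv\le A.$$

Take $s=\log(1/m)$. By (C.1) and (C.2), $|\log\xi+s|\le A\sqrt{K(\zeta)}$. By (i),
$$1+(s-b)_+/2\le e^{(s-b)_+/2}\le\sqrt{K(\zeta)}/\omega.$$
Finally, $(a-b)_+\le|\log\xi+s|+(s-b)_++A$. Together these prove (iii). ∎

**Lemma 5.** *As $b\to\infty$, uniformly in $a\ge b$, we have $K(\zeta^*)\le(1+o(1))(2a/b-1)^2$.*

*Proof.* Put $R=a/b\ge1$. The scheme has $w_1=1$, $w_2=\ell x_1/x_2$, and $w_i=x_1$ for $i\ge3$. All the $x_i$ tend to zero, so (A.2) gives
$$\iota_1\sim x_1,\qquad \iota_2\sim\ell x_1,\qquad \iota_i\sim x_1/b\quad(i\ge3).\tag{C.3}$$
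Since $\kappa=x_1/b$, we also have
$$\kappa+(1-\kappa)m=(1+\ell+o(1))\,x_1.\tag{C.4}$$

We look for numbers $\lambda_1,\dots,\lambda_{k+2}$ such that $c(g)/R=\sum_i\lambda_i\bar g_i$ for all $g\in\mathcal G$. By (A.1), (b) and (c), the coefficients of this linear system are as follows, up to errors $O(b^{-1}\log b)$. Here $1\le j,l\le k$.

| $g$ | $\bar g_1$ | $\bar g_2$ | $\bar g_{2+l}$ | $c(g)/R$ |
|---|---|---|---|---|
| $-\psi/b$ | $1$ | $0$ | $0$ | $1$ |
| $u$ | $1$ | $1$ | $1$ | $1/R$ |
| $b^jr_j$ | $0$ | $0$ | $\int_{l-1}^lv^j\,dv$ | $0$ |

The $k\times k$ matrix with entries $\int_{l-1}^lv^jdv$ is nonsingular. Indeed, suppose that a combination of $v,\dots,v^k$ integrates to zero over each of the $k$ intervals. It then has $k$ positive roots and a root at 0, so it vanishes identically.

The limiting system is therefore nonsingular. For large $b$, the actual system has a solution with
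$$\lambda_1=1+O(b^{-1}\log b),\qquad \lambda_2=1/R-1+O(b^{-1}\log b),$$
and $\lambda_i=O(b^{-1}\log b)$ for $i\ge3$. In particular $|\lambda_2|\le\ell$, and $b\lambda_i^2\to0$ for $i\ge3$.

By the Cauchy–Schwarz inequality and (C.3),
$$V(\zeta^*)\le R^2\sum_i\lambda_i^2/\iota_i\le R^2(1+\ell+o(1))/x_1.$$
Multiplying by (C.4) gives $K(\zeta^*)\le R^2(2-1/R+o(1))^2$, as required. ∎

**Proof of part (I).** The lower bound follows from Lemma 4(iii) and $K^{\rm eq}\le K^0$. For the upper bound, choose $F(\tau)=\max(\kappa,\varepsilon)$ in (6). The first factor is at most 2, and (5) bounds the second by $A\{1+(a-b)_+\}^2$.

**Proof of part (II).** If $b\ge a$, then $\omega^2\le K^*\le K^0\le A$.

If $b<a$, the claim is $\sqrt{K^*}\asymp(1+a)/(1+b)$. The lower bound follows from Lemma 4(ii) when $a$ is large, and from Lemma 4(i) when $a$ is bounded. The upper bound follows from Lemma 5 when $b$ is large, and from $K^*\le K^0$ and part (I) when $b$ is bounded.

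The last assertion of the theorem follows because $(1+s)(1+b)/(1+s+b)\asymp1+\min(s,b)$ for $s,b\ge0$. ∎

## Appendix D. Proof of Theorem 2

**Proof of part (I).** Lemma 4(ii) gives $\sqrt{K^*}\ge(2a/b-1)(1-O(1/b))$, uniformly in $a\ge b$. Lemma 5 gives the matching upper bound.

**Proof of part (II).** For the upper bound, we use (5) and (6) with two choices of $\tau$. The choice $F(\tau)=\kappa b$ gives
$$\limsup\sqrt{K^0}/a\le(k+1)(1-\rho).$$
Any fixed $\tau$ gives $\limsup\sqrt{K^0}/a\le1/\sigma(\tau)$, and hence the bound $1/\sigma_*$.

For the lower bound, put $s=\log\{1/F(\tau)\}$. If $s>b+3\log a$, the choice $g=u$ shows that the expression in (6) is at least $\omega^2a^3$. Otherwise $\tau\ge\xi$ for small $\varepsilon$, and by (5) the square root of that expression is at least $(a-s)/\sigma(\tau)-A$. There are two cases.

- If $s\le\sqrt a$, this is at least $(1-o(1))\,a/\sigma_*$.
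- If $\sqrt a<s\le b+3\log a$, then $\sigma(\tau)\to1/(k+1)$ uniformly. The quantity is then at least $\{(k+1)(1-\rho)-o(1)\}\,a$.

These bounds cover every $\tau$. ∎

## Appendix E. Proof of Theorem 3

Take any sequence of pairs $(\varepsilon,\kappa)$ with $\varepsilon\to0$. Pass to a subsequence on which $b/a\to\rho\in[0,\infty]$. If $\rho\notin(0,1)$, Theorem 1 gives $K^0/K^*=o(a^2)$. If $\rho\in(0,1)$, Theorem 2 gives
$$\frac1a\sqrt{\frac{K^0}{K^*}}\longrightarrow\frac{\rho}{2-\rho}\min\Big\{(k+1)(1-\rho),\frac1{\sigma_*}\Big\}.$$
With $z=2-\rho$, we have
$$\frac{\rho(1-\rho)}{2-\rho}=3-z-\frac2z\le(\sqrt2-1)^2,$$
with equality at $\rho=2-\sqrt2$. This proves the general bound. It is attained at this $\rho$ provided $(k+1)\sigma_*\le\sqrt2+1$. It therefore suffices to show that $(k+1)\sigma_*<2$ in both models.

Let $W$ be a standard exponential variable. Under $F$ conditioned on $(0,\tau]$, the variable $H$ has the law of $\Theta(W)$, where
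$$\Theta(y)=-\log\{1-F(\tau)(1-e^{-y})\}.$$
The function $\Theta$ is increasing and concave, and $\Theta(0)=0$. Hence $\log\Theta(y)$ is an increasing, 1-Lipschitz function of $\log y$. In particular, $\Theta(W)/\Theta(1)$ lies between $1$ and $W$.

**Proof of part (I).** Here $H(x)=x$, so
$$\sigma(\tau)^2=\operatorname{Var}\log\Theta(W)\le\operatorname{Var}\log W=\pi^2/6<4 .$$

**Proof of part (II).** Here $u=1/(1+\nu x)$, and the span of $u$ and $r_1$ equals the span of $u$ and $1$. For $g\in\mathcal G$, put
$$\Phi(x)=\int_0^xg\,dH,\qquad \tilde g=g+\nu\Phi.$$
For finite $\tau$, integration by parts gives
$$2\int_0^\tau g\Phi\,dF=e^{-H(\tau)}\Phi(\tau)^2+\int_0^\tau\Phi^2dF\ge0 .$$
Hence $\|g\|_\tau\le\|\tilde g\|_\tau$. By (A.1), the map $g\mapsto\tilde g$ sends $u$ to $1$, sends $1$ to $1+\nu H$, and sends $\psi$ to $1+\log x$. Thus $\sigma(\tau)$ is at most the distance from $\log x$ to the affine functions of $H$.

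As a function of $H$, we have $\log x=\log(e^{\nu H}-1)-\log\nu$. Its second derivative is $-\nu^2/\{4\sinh^2(\nu H/2)\}$, which is at most $H^{-2}$ in absolute value. Subtract the tangent line at $H=\Theta(1)$. By Taylor's formula, the remainder is at most $\Psi(H/\Theta(1))$ in absolute value, where $\Psi(v)=v-1-\log v$.

The function $\Psi$ increases as $v$ moves away from 1. Therefore
$$\sigma(\tau)^2\le E[\Psi(W)^2]=\frac{\pi^2}6-1+\gamma_E^2<0.98,$$
where $\gamma_E$ is Euler's constant. By continuity, this also holds for $\tau=\infty$. Hence $2\sigma_*<2$. ∎

## Appendix F. Proof of Theorem 4

In this appendix, constants may depend on all the fixed quantities of Section 5.

**Proof of part (I).** Every admitted frailty law satisfies
$$x-(1+\bar\nu)x^2/2\le F(x)\le x.\tag{F.1}$$
Put $\vartheta=\rho(\log\delta)/16$ and $h=\vartheta/(2\gamma_+)$. Between consecutive inspections, $\Delta$ then grows by a factor of at most $e^{\vartheta/2}$.

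For the analysis, continue the inspections beyond $L_M$. Let $X'$ be the $N$th smallest value of $\Delta(T)$ among all units. If the second stage takes place, let $X''$ be the $N$th smallest value among the retained units. Let $\mathcal E$ be the event that the following three statements hold:

1. $|\log(nX'/N)|\le\vartheta/2$.
2. At least $n'$ units have $\Delta(T)>e^\vartheta N/n$.
3. If $t_1>t_0$, then $|\log(n'X''/N)|\le\vartheta/2$.

When $t_1>t_0$, statement 1 gives $\Delta(t_1)\le e^\vartheta N/n$. Statement 2 then ensures that the second stage takes place.

*Probability of $\mathcal E$.* By (F.1), the numbers of units with $\Delta(T)\le e^{\pm\vartheta/2}N/n$ are binomial with means $(1+o(1))e^{\pm\vartheta/2}N$. By Chebyshev's inequality, statement 1 fails with probability at most $A/N+o(1)$, where $A$ does not depend on $N$. By Markov's inequality, statement 2 fails with probability $o(1)$.

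Given the observations up to $t_1$, the retained values of $\Delta(T)$ are independent, with law $F$ conditioned to exceed $\Delta(t_1)$. When $\Delta(t_1)\le e^\vartheta N/n=o(1/n')$, the same binomial argument applies to statement 3. We can therefore fix $N$ so that $P(\mathcal E)\ge1-\min(\alpha,\beta)$ for all lots and all small $\varepsilon$.

*Decision on $\mathcal E$.* Suppose first that $t_1>t_0$. Put
$$y_1=\log\{n\Delta(t_1)/N\},\qquad y_2=\log\{n'\Delta(t_2)/N\}.$$
Then $|y_1|,|y_2|\le\vartheta$. After multiplication by $\gamma$, the acceptance rule becomes
$$\log(\varepsilon\sqrt\delta/\xi)>Q(y_2-y_1)-y_1,\tag{F.2}$$
where $\xi=\Delta(t_0)$ for the lot under test.

Since $Q\to2(1-\rho)/\rho$, the right side of (F.2) is less than $(\log\delta)/4$ in absolute value. By (F.1), an acceptable lot has $\xi\le\delta^{1/4}\varepsilon$, and a rejectable lot has $\xi\ge\delta\varepsilon$. So (F.2) gives the correct decision in both cases.

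On $\mathcal E$, the case $t_1=t_0$ cannot occur for an acceptable lot, because $\xi=o(1/n)$. For a rejectable lot, it gives the correct decision.

Step 5 can be wrong only for a rejectable lot. Such a lot has $\Delta(L_M)\ge\xi e^a\ge1$, whereas $\Delta(t_2)\le e^\vartheta N/n'<1$ on $\mathcal E$. So Step 5 is not reached. The plan is therefore valid.

*Cost at an acceptable lot.* Condition on the history up to the $N$th failure of a stage. This determines the end $t$ of that stage. Each remaining unit then fails by $t$ with probability at most $F(\Delta(t))$. Hence
$$E[D]\le2N+n\,E[F(\Delta(t_1))]+n'E[F(\Delta(t_2))],$$
where the last variable is taken to be zero if there is no second stage.

Concavity of $F$ and the formula for the mean of a uniform order statistic give
$$E[F(\Delta(t_1))]\le\varepsilon+e^\vartheta N/n,\qquad E[F(\Delta(t_2))]\le e^\vartheta\big\{E[F(\Delta(t_1))]+N/n'\big\}.$$
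Since $n\varepsilon\to0$ and $\kappa n\le2$, the cost $U$ is bounded.

**Proof of part (II).** If $\kappa n\ge a^2$, there is nothing to prove. We may therefore assume that $\log n\le\rho a+2\log a$.

Let $P_0$ denote the stated lot, and put $\epsilon_0=(1-\alpha-\beta)/2$. Define $N_0$ and $\tau\in(0,\infty]$ by
$$N_0=\min\{n,\ 4(E_0[D]+1)/\epsilon_0\},\qquad F(\tau)=N_0/n.$$

*Reduction to a fixed censoring time.* Suppose that $\tau<\infty$. If the test is still running after the point $\tau$ of the $x$ scale, then either $D\ge N_0/2$, or fewer than $N_0/2$ units have failed by $\tau$. By the inequalities of Markov and Chebyshev, this has $P_0$-probability at most
$$2E_0[D]/N_0+4/N_0\le\epsilon_0 .$$
Let $\mathcal A$ be the event that the plan stops by $\tau$ and accepts. If $\tau=\infty$, let $\mathcal A$ be the event that it accepts. Apart from any randomization, $\mathcal A$ depends only on the sample censored at $\tau$. In both cases $P_0(\mathcal A)\ge\beta+\epsilon_0$.

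*A nearby rejectable lot.* Put $s=\log(n/N_0)\in[0,\log n]$ and
$$\lambda=\frac{\log(2\delta)}{\log\xi+s}.$$
Since $\log\xi=-a+o(1)$, we have $\lambda<0$ and $|\lambda|\le A/a$.

Let $P_1$ have the same frailty law and cause probabilities as $P_0$, with $x=\Delta(t)$ replaced by $x(e^sx)^\lambda$. Its shape $\gamma(1+\lambda)$ lies in $[\gamma_-,\gamma_+]$ for small $\varepsilon$. Its failure probability at $t_0$ is $F(2\delta\xi)\ge\delta\varepsilon$. Validity therefore gives $P_1(\mathcal A)\le\beta$.

*Information bound.* Let $\Gamma(x)$ be the logarithm of the hazard ratio of $P_1$ to $P_0$. The derivative of $\log\{xH'(x)\}$ with respect to $\log x$ is $u\in[0,1]$. Hence, for $x\le\tau$,
$$|\Gamma(x)|\le|\log(1+\lambda)|+|\lambda|\,|\log x+s|\le|\lambda|\Big\{2+\log\frac{F(\tau)}{F(x)}+B(x)\Big\}.$$
Under $F$ conditioned on $(0,\tau]$, the variable $\log\{F(\tau)/F(x)\}$ is standard exponential. By (a) of Appendix B, which uses only Condition II, the variable $B$ has an exponential tail, uniformly in $\tau$.

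The Kullback–Leibler divergence from $P_0$ to $P_1$ for one observation censored at $\tau$ is therefore
$$\int_0^\tau(e^\Gamma-1-\Gamma)\,dF\le\int_0^\tau\Gamma^2e^{|\Gamma|}\,dF\le A\lambda^2F(\tau).$$
Pinsker's inequality, applied to $\mathcal A$ and the $n$ censored observations, gives
$$2\epsilon_0^2\le A\lambda^2N_0\le AN_0/a^2.$$
Thus $E_0[D]+1\ge a^2/A$, and $U\ge(1-\kappa)E_0[D]\ge a^2/A_2$ for small $\varepsilon$. ∎
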